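\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\usepackage{hyperref}
\newcommand{\indep}{\perp\!\!\!\perp}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cP}{\mathcal{P}}
\allowdisplaybreaks
\begin{document}
\title{Causality for differentiable time series models: A Ruelle inequality for spurious Granger causality, and conditioning on infinite pasts}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Causality for differentiable time series models}
\institute{}
\maketitle

\begin{abstract}
Causal graphs are useful because their separation statements translate into conditional independencies. For a stationary time series the natural conditioning sets are infinite pasts, and for such sets the translation can fail. This work bounds the failure. We consider structural time series of finite order, with instantaneous effects and unobserved components, whose equations are almost surely differentiable and satisfy logarithmic moment conditions. No density and no mixing condition is assumed. First, we prove that the transfer entropy across a $d$-separation is at most the sum of the positive Lyapunov exponents of the process, and that this bound is attained. In particular, without a positive exponent, $d$-separation implies Granger non-causality. Second, if in addition the process converges in distribution from every initial state, the global Markov property holds for every conditioning set which is periodic in the remote past. This covers stable VARMA, V-GARCH and differentiable contractive models, for all innovation laws with a fractional moment. Finally, we show that regularity cannot be dropped: A measurable model can forget its initial state exactly in two steps and still have infinite transfer entropy across a $d$-separation.
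\end{abstract}

\section{Introduction}\label{sec:Intro}
Many time series models describe each new observation as a function of a few earlier ones and of an independent innovation. VARMA models, GARCH models and nonlinear autoregressions are all of this kind. Drawing an edge from each argument to the variable it helps to generate gives an infinite acyclic graph, the full-time graph of the process.

Causal methods use this graph through the global Markov property, which says that $d$-separation implies conditional independence. For finite graphs this property is automatic \cite{lauritzen}. A stationary process, however, has no first variable at which to start the usual induction. Moreover, the questions of interest often involve infinitely many variables. Granger causality \cite{granger} asks whether one series helps to predict another once the whole past of the observed series is known, and transfer entropy \cite{schreiber} measures by how much.

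For finite node sets, the global Markov property was proven for VAR processes in \cite{thams}, and for VARMA processes with instantaneous effects in \cite{gonzalez}. Nonlinear processes are treated in \cite{hochsprung} under assumptions which include $\alpha$-mixing. As \cite{gonzalez} stresses, the linear results need no innovation density, and without a density even an AR(1) process may fail to be mixing \cite{andrews}. That work asks for an extension to V-GARCH and nonparametric models. For conditioning on infinite pasts, the closest result we know of is due to Eichler \cite{eichler}. His hypothesis is verified for Gaussian processes, and otherwise it is derived from positive densities and a conditional mixing property which is hard to check.

The main purpose of this work is to show that, for differentiable models, the question is controlled by a dynamical quantity. Let $\Lambda^+$ be the sum of the positive Lyapunov exponents of the process. Under the regularity conditions of Definition \ref{def:Regular}, we prove that
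\[
\text{transfer entropy across a $d$-separation}\ \leq\ \Lambda^+ .
\]
This has the form of Ruelle's bound on the entropy of a differentiable map \cite{ruelle}, although here the process is driven by noise and its own entropy is usually infinite. The innovations may be discrete, singular continuous or degenerate. For stable models $\Lambda^+=0$, and we deduce the global Markov property for conditioning sets which are periodic in the remote past. These include finite sets, infinite pasts and whole trajectories. For differentiable contractive models and V-GARCH models, this answers the question of \cite{gonzalez} and reaches the infinite conditioning sets needed for Granger causality.

This work is organized as follows: Section \ref{sec:Prelim} introduces the processes, the graph terminology and the information-theoretic tools. Section \ref{sec:Ruelle} presents the inequality and shows that it is sharp. Section \ref{sec:GMP} is dedicated to the global Markov property, to its applications and to a counterexample without regularity. Limitations and open problems are discussed in Section \ref{sec:Conclusion}. The proofs can be found in Appendix \ref{sec:Proofs}.

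\section{Preliminaries}\label{sec:Prelim}
\subsection{Structural time series}
\begin{definition}[Structural time series with instantaneous effects]\label{def:Model}
Let $d,p\geq1$. A full-time DAG is a directed graph $\cG$ over $\{1,\ldots,d\}\times\Z$, invariant under time shifts, in which every parent $(j,s)$ of $(i,t)$ satisfies either $t-p\leq s<t$, or $s=t$ and $j<i$. An $\R^d$-valued process $S$ is a structural time series over $\cG$ if
\begin{equation}\label{eq:Model}
S_t^i=f_i(S_{PA(i,t)},\varepsilon_t^i)\qquad\text{for all }i,t,
\end{equation}
where the $f_i$ are Borel functions, the innovations take values in Polish spaces, $(S_t,\varepsilon_t)_{t\in\Z}$ is strictly stationary, and $\varepsilon_t$ has jointly independent components and is independent of $(S_s,\varepsilon_s)_{s<t}$. The state at time $t$ is $(S_{t-p+1},\ldots,S_t)\in\R^{dp}$.
\end{definition}
An equation may ignore its innovation. Thus volatilities can be nodes, and a moving average part is obtained by adding components which copy the innovations. For a set $J$ of components, $S_t^J$ and $S_{<t}^J$ denote both the variables and the corresponding nodes.

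It is convenient to generate the nodes one at a time. We identify $(i,t)$ with the integer $n=d(t-1)+i$ and write $V_n=S_t^i$, $\xi_n=\varepsilon_t^i$ and $f_n=f_i$. Then $V_n=f_n(V_{PA(n)},\xi_n)$, all parents of $n$ are smaller than $n$, and $\xi_n$ is independent of $(V_u,\xi_u)_{u<n}$.

\subsection{Separation in the full-time graph}
Let $A,B,C$ be pairwise disjoint, possibly infinite, sets of nodes. We say that $A$ and $C$ are $d$-separated by $B$ if every finite path between them has a non-collider in $B$, or a collider with no descendant in $B$. Each node counts as its own ancestor and descendant. The family of $n$ is $\{n\}\cup PA(n)$. A set $W$ is ancestral if it contains the family of each of its nodes. Its moralized graph $\cG_W^m$ joins two nodes if both lie in the family of some node of $W$.

\begin{proposition}[\cite{lauritzen}]\label{prop:Moral}
Let $W=AN(A\cup B\cup C)$. Then $A$ and $C$ are $d$-separated by $B$ if and only if every path from $A$ to $C$ in $\cG_W^m$ meets $B$.
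\end{proposition}
The cited result concerns finite graphs. It extends to $\cG$ because a connection of either kind is witnessed by a finite subgraph.

\begin{definition}[Split]\label{def:Split}
A split consists of two node sets $W_1,W_2$, called its sides, and an owner $o(n)\in\{1,2\}$ for every $n\in W=W_1\cup W_2$, such that the family of $n$ lies in $W_{o(n)}$. We write $\bar o(n)=3-o(n)$ and call $B=W_1\cap W_2$ the public set. The split has period $k$ if sides and owners are invariant under a shift by $k$ time steps. The public information and the information of side $i$ up to node $n$ are
\[
\cB_n=\sigma(V_u\colon u\in B,\ u\leq n),\qquad
\cA^i_n=\cB_n\vee\sigma(V_u,\xi_u\colon u\in W,\ o(u)=i,\ u\leq n).
\]
\end{definition}
Let $W\supseteq B$ be ancestral, and let $H$ be a union of connected components of $\cG_W^m$ after deleting $B$. The split \emph{cut out by $H$} has $W_1=B\cup H$ and $W_2=W\setminus H$, with $o(n)=1$ exactly when the family of $n$ meets $H$. By Proposition \ref{prop:Moral}, every $d$-separation gives a split with public set $B$, $A\subseteq W_1$ and $C\subseteq W_2$.

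One may picture the sides as two parties who compute privately and exchange the public variables. The next standard fact says that such an exchange cannot create conditional dependence.

\begin{proposition}\label{prop:Forward}
If a split satisfies $\cA^1_n\indep\cA^2_n\,|\,\cB_n$ for some $n$, then it does so for every larger $n$ and for $n=\infty$.
\end{proposition}
The difficulty is that there is no first $n$. The parties may have shared a secret since time $-\infty$.

\subsection{Conditional mutual information}
We write $H(\cdot|\cdot)$ for conditional entropy and $I(X;Y|Z)\in[0,\infty]$ for conditional mutual information, with natural logarithms. The latter is the expected mutual information of the conditional law of $(X,Y)$ given $Z$. It vanishes exactly when $X\indep Y|Z$. All our $\sigma$-fields are generated by variables with values in Polish spaces, and we use them as arguments too.

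We use the following facts \cite{gray,pinsker}: the chain rule; the data processing inequality; Fano's inequality; the lower semicontinuity of mutual information under weak convergence; and, for $\cF_k\uparrow\cF$, the limits $I(X;\cF_k|Z)\uparrow I(X;\cF|Z)$ and $H(M|\cF_k)\downarrow H(M|\cF)$, the second one for finitely valued $M$.

\section{A Ruelle inequality for spurious Granger causality}\label{sec:Ruelle}
\subsection{Regular processes and their Lyapunov exponents}
\begin{definition}[Regular process]\label{def:Regular}
A structural time series is regular if for every node $n$:
\begin{itemize}
\item[(R1)] almost surely, $x\mapsto f_n(x,\xi_n)$ is differentiable at $x=V_{PA(n)}$;
\item[(R2)] there is a random variable $L_n\geq1$ with $\E\log L_n<\infty$ such that, almost surely,
\[
|f_n(x,\xi_n)-V_n|\leq L_n|x-V_{PA(n)}|\quad\text{whenever }|x-V_{PA(n)}|\leq 1/L_n;
\]
\item[(R3)] $\E\log(1+|V_n|)<\infty$.
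\end{itemize}
\end{definition}
\begin{remark}
No smoothness in the innovation is required. Condition (R2) also allows jumps, such as thresholds, if the logarithm of the distance to them is integrable. Conditions of this type are customary for maps with singularities \cite{katok}.
\end{remark}

\begin{definition}[Sum of the positive Lyapunov exponents]\label{def:Lyapunov}
For a regular process, let $G_n$ be the gradient in (R1). Let $D_T$ be the random $dp\times dp$ matrix which maps the state at time $0$ to the state at time $T$ in the linearized recursion $e_n=G_n\cdot e_{PA(n)}$. For a matrix $D$ with singular values $s_j$, put $\omega(D)=\prod_j\max(1,s_j)$. We define
\[
\Lambda^+=\lim_{T\to\infty}\frac1T\,\E\log\omega(D_T).
\]
\end{definition}
The limit exists and is finite, because $\omega$ is submultiplicative and $|G_n|\leq L_n$. By the subadditive ergodic theorem, $T^{-1}\log\omega(D_T)$ converges almost surely and in $L^1$, and its limit is the sum of the positive Lyapunov exponents \cite{arnold}. So $\Lambda^+$ is this sum, averaged if the process is not ergodic. In particular, $\Lambda^+=0$ if $\sup_T\|D_T\|<\infty$ almost surely.

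\subsection{The inequality}
A public variable is computed by its owner alone. According to the graph, the private information of the other side should therefore be useless for predicting it. The following quantity measures how useful it actually is.

\begin{definition}[Leak rate]
The leak rate of a split with period $k$ and public set $B$ is
\[
\delta=\frac1k\sum_{n\in B,\ 0<n\leq dk}I\big(V_n;\cA^{\bar o(n)}_{n-1}\,\big|\,\cB_{n-1}\big).
\]
\end{definition}

\begin{theorem}[Ruelle inequality for splits]\label{thm:Ruelle}
For a regular structural time series, every periodic split satisfies $\delta\leq\Lambda^+$.
\end{theorem}

The proof starts from an observation used in secret key agreement \cite{ahlswede,maurer}: Each leak is subtracted from the conditional mutual information between the parties. If that information is finite, the leak rate must be zero. Here it may be infinite, since a real number can hold infinitely many shared digits.

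We therefore blur all variables at a small scale $r$. Blurring with independent noise violates the structural equations by an amount of information which does not vanish as $r\to0$. Blurring with noise that follows the linearized equations removes this error, but it may disclose the private gradients. The key step is that we can afford to publish rounded gradients, because publishing finitely valued variables never decreases the leak rate (Lemma \ref{lemma:Publish}). What remains is the cost of resetting the blur from time to time. As in Ruelle's argument \cite{ruelle}, this cost is the growth of volume.

In terms of Granger causality, the inequality reads as follows. The components outside $O\cup J$ are unobserved.

\begin{theorem}[Spurious Granger causality]\label{thm:Granger}
Let $S$ be a regular structural time series. Let $K\subseteq O$ and $J$ be sets of components with $J\cap O=\emptyset$. If $S_t^K$ and $S^J_{<t}$ are $d$-separated by $S^O_{<t}$ in $\cG$, then
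\[
I\big(S_t^K;S^J_{<t}\,\big|\,S^O_{<t}\big)\leq\Lambda^+ .
\]
In particular, if $\Lambda^+=0$, then $S_t^K\indep S^J_{<t}\,|\,S^O_{<t}$.
\end{theorem}
The left-hand side is the transfer entropy from $J$ to $K$ given the past of $O$. The theorem applies to every stationary solution in the sense of Definition \ref{def:Model} which is regular. Neither uniqueness nor ergodicity is needed.

\begin{example}[The bound is attained]\label{ex:Sharp}
Let $a>1$ and $\varepsilon_t\overset{\text{i.i.d.}}{\sim}\mathcal N(0,1)$. Consider
\[
X_t=\varepsilon_t,\qquad Z_t=X_t-aX_{t-1},\qquad Y_t=aY_{t-1}+Z_t,
\]
with the stationary solution $Y_t=X_t$. It is regular and $\Lambda^+=\log a$. The nodes $Z_t$ and $Y_{<t}$ are $d$-separated by $Z_{<t}$. Now $Z$ is a non-invertible moving average, a familiar source of difficulties in econometrics \cite{hansen}. Its one-step prediction variance is $a^2$ given $Z_{<t}$, and it drops to $1$ when $Y_{<t}$ is also known. Hence $I(Z_t;Y_{<t}|Z_{<t})=\log a=\Lambda^+$.
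\end{example}

\section{The global Markov property}\label{sec:GMP}
\subsection{The global Markov property for regular processes}
When $\Lambda^+=0$ no shared secret is disclosed across a periodic split. To conclude that there is no shared secret at all, we need the equations to determine the law of the process.

\begin{definition}
A structural time series is forgetful if, for every $x\in\R^{dp}$, the state at time $T$ obtained by running Equation \eqref{eq:Model} from the state $x$ at time $0$ converges in distribution, as $T\to\infty$, to the stationary law of the state.

A node set $B$ is periodic in the remote past if there are $k\geq1$ and $t_0\in\Z$ such that $(i,t)\in B\Leftrightarrow(i,t-k)\in B$ for all $i$ and all $t\leq t_0$.
\end{definition}
Finite sets, pasts, whole trajectories, regularly subsampled trajectories and finite unions of these are all periodic in the remote past.

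\begin{theorem}[Global Markov property]\label{thm:GMP}
Let $S$ be a regular and forgetful structural time series with $\Lambda^+=0$. Let $A,B,C$ be pairwise disjoint, possibly infinite, sets of nodes, with $B$ periodic in the remote past. If $A$ and $C$ are $d$-separated by $B$ in $\cG$, then $V_A\indep V_C\,|\,V_B$.
\end{theorem}

\begin{example}[Forgetfulness cannot be dropped]\label{ex:Parity}
Let the $\varepsilon_t$ be independent fair signs, and consider $X_t=\varepsilon_t$, $Z_t=X_tX_{t-1}$ and $Y_t=Y_{t-1}Z_t$, with the solution $Y=X$. It is regular with $\Lambda^+=0$, so Theorem \ref{thm:Granger} excludes spurious Granger causality. The trajectory of $Z$ $d$-separates those of $X$ and $Y$. Nevertheless, $X_0=Y_0$ is a fair sign independent of $Z$.
\end{example}

\subsection{The global Markov property for contractive and V-GARCH processes}
The hypotheses of Theorem \ref{thm:GMP} follow from standard stability conditions. The first one is contraction on average \cite{diaconis}.

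\begin{corollary}[Contractive models]\label{coro:Contractive}
Assume that every $f_i(\cdot,e)$ is differentiable and Lipschitz with constant $\ell_i(e)$, and that $\ell_i(\varepsilon^i_0)$ and $f_i(0,\varepsilon_0^i)$ have a finite moment of some positive order. Let $F_T$ be the random map from the state at time $0$ to the state at time $T$. If $\E\log\mathrm{Lip}(F_T)<0$ for some $T$, then Equation \eqref{eq:Model} has a stationary solution which is regular and forgetful, with $\Lambda^+=0$. Hence Theorem \ref{thm:GMP} applies to it.
\end{corollary}
The VARMA processes with instantaneous effects of \cite{gonzalez} are a special case, once their innovations are added as nodes. So are nonlinear VARMA models which satisfy the contraction condition.

Next we consider the V-GARCH model
\begin{equation}\label{eq:GARCH}
h_t=w+\sum_{k=1}^p\big(A_kX_{t-k}^2+B_k|h_{t-k}|\big),\qquad X_t^i=|h_t^i|^{1/2}\varepsilon_t^i .
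\end{equation}
Here $w$ has positive entries, $A_k$ and $B_k$ have non-negative entries, and squares and absolute values are taken componentwise. The absolute values only serve to define the equations everywhere. The components of both $h$ and $X$ are nodes of the graph. The vector $z_t$ which stacks $X^2_s$ and $|h_s|$ for $t-p<s\leq t$ satisfies $z_t=C_tz_{t-1}+b_t$, where the entries of $C_t$ and $b_t$ are affine in $\varepsilon_t^2$. The usual condition for strict stationarity is that the top Lyapunov exponent $\gamma$ of $(C_t)$ is negative \cite{bougerol,francq}.

\begin{corollary}[V-GARCH models]\label{coro:GARCH}
If the innovations have a finite moment of some positive order and $\gamma<0$, then the stationary solution of Equation \eqref{eq:GARCH} is regular and forgetful, with $\Lambda^+=0$. Hence Theorem \ref{thm:GMP} applies to it.
\end{corollary}

\subsection{Failure without regularity}
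One might expect that forgetting fast enough makes regularity unnecessary. This is false even when the initial state is forgotten exactly.

\begin{theorem}\label{thm:Counter}
There is a structural time series with $d=6$ and $p=1$ with the following properties:
\begin{itemize}
\item[(i)] There is a Borel function $g$ such that $S_t=g(\varepsilon_{t-1},\varepsilon_t)$ for all $t\geq2$, for every initial state $S_0$ and every sequence of innovations.
\item[(ii)] For some $K\subseteq O$ and $J$ disjoint from $O$, the sets $S_t^K$ and $S^J_{<t}$ are $d$-separated by $S^O_{<t}$, but $I(S_t^K;S^J_{<t}|S^O_{<t})=\infty$.
\end{itemize}
\end{theorem}
Spirtes \cite{spirtes} observed that the Jacobian of a cyclic system can create dependence across a $d$-separation. In our example, the two sides turn such dependence into a secret key, in the manner of \cite{maurer}. They use the key to solve the next cyclic system by acyclic steps, which provides the next key.

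\subsection{A comment on \cite{eichler} and \cite{hochsprung}}
The global Granger-causal Markov property of \cite{eichler} is proven under a measurable separability condition. By \cite[Prop. 2.4]{eichler}, this condition holds if the transition laws have positive continuous densities and if, up to null sets,
\begin{equation}\label{eq:Exchange}
\bigcap_{k\geq1}\sigma(S^O_{\leq t},S_{\leq t-k})=\sigma(S^O_{\leq t})
\end{equation}
for every set $O$ of components. The same article notes that conditions ensuring \eqref{eq:Exchange} were not known for nonlinear autoregressions. For infinite undirected graphs, a related decorrelation property is assumed in \cite{montague}. Identity \eqref{eq:Exchange} is a delicate question in filtering theory. It holds for absolutely regular hidden chains with nondegenerate observations, and it fails in general \cite{vanhandel}.

Our proof does not pass through \eqref{eq:Exchange}, and our hypotheses do not imply it. The pair $(X,Z)$ in Example \ref{ex:Parity} is the standard counterexample to \eqref{eq:Exchange} \cite[Sec. 1.1]{vanhandel}, and this pair on its own satisfies all the hypotheses of Theorem \ref{thm:GMP}. On the other hand, \cite{eichler} allows infinite order and undirected contemporaneous dependence, and neither \cite{eichler} nor \cite{hochsprung} is based on differentiability. Our results therefore do not contain theirs. Finally, the process in Theorem \ref{thm:Counter} is $1$-dependent. So $\alpha$-mixing, at any rate, does not by itself give the Markov property for infinite conditioning sets.

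\section{Conclusions and future work}\label{sec:Conclusion}
We have shown that, for regular structural time series, the Granger causality which is not accounted for by the full-time graph is bounded by the sum of the positive Lyapunov exponents. For forgetful processes without positive exponents, this gives the global Markov property for conditioning sets which are periodic in the remote past. Neither densities nor mixing are needed.

Three restrictions remain. First, we do not know whether Theorem \ref{thm:GMP} holds for all conditioning sets. The proof controls a rate per unit of time, and a rate cannot detect sparse leaks. Second, we do not know whether (R1) can be removed while keeping a Lipschitz contraction. This is a real issue for singular laws, which may charge the set where a Lipschitz function is not differentiable. Third, the state is finite-dimensional, so models of infinite order without a finite state representation are not covered.

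\appendix
\section{Proofs}\label{sec:Proofs}

\subsection{Proof of Proposition \ref{prop:Forward}}
Assume the independence at $n-1$. If $n\notin W$, nothing changes at $n$. Otherwise, $\cA_n^{o(n)}=\cA_{n-1}^{o(n)}\vee\sigma(\xi_n)$, and $\xi_n$ is independent of all earlier variables. Hence
\begin{equation}\label{eq:Forward}
\cA_n^{o(n)}\indep\cA_{n-1}^{\bar o(n)}\,\big|\,\cB_{n-1}.
\end{equation}
If $n\notin B$, this is the independence at $n$. If $n\in B$, weak union moves $V_n$ into the conditioning and gives it as well. The case $n=\infty$ follows from martingale convergence and a monotone class argument. \qed

\subsection{Three lemmas}
The first lemma says that publishing finitely valued variables does not decrease the leak rate. It rests on a version of Pinsker's formula for entropy rates (see \cite{glasner}), which we derive so as to allow public variables of infinite entropy.

\begin{lemma}\label{lemma:Publish}
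Consider a split with period $T$ and leak rate $\delta$, and put $N=dT$. For $n\in W$, let $M_n$ be a finitely valued Borel function of $(V_{PA(n)},\xi_n)$, the function being the same for all nodes of a component. Let $\cM_n=\sigma(M_u\colon u\in W,\ u\leq n)$ and
\begin{equation}\label{eq:Star}
\begin{split}
\Delta={}&\sum_{n\in W\cap(0,N]}I\big(M_n;\cA_{n-1}^{\bar o(n)}\,\big|\,\cB_{n-1}\vee\cM_{n-1}\big)\\
&+\sum_{n\in B\cap(0,N]}I\big(V_n;\cA_{n-1}^{\bar o(n)}\,\big|\,\cB_{n-1}\vee\cM_{n}\big).
\end{split}
\end{equation}
Then $T\delta\leq\Delta$.
\end{lemma}
\begin{proof}
Write $M_{(a,b]}$ for $(M_u)_{u\in W\cap(a,b]}$. Let $\cF$ be any of the filtrations $\cB,\cA^1,\cA^2$, and put $a_j(\cF)=H(M_{(0,jN]}|\cF_{jN})$. By stationarity and the chain rule,
\begin{align*}
&a_{j+1}(\cF)-a_j(\cF)=H(M_{(-jN,N]}|\cF_N)-H(M_{(-jN,0]}|\cF_0)\\
&\qquad=\sum_{n\in W\cap(0,N]}\Big[H(M_n|M_{(-jN,n-1]},\cF_{n-1})-I(\cF_n;M_{(-jN,n]}|\cF_{n-1})\Big].
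\end{align*}
As $j\to\infty$, the $n$-th summand decreases to
\[
b_n(\cF)=H(M_n|\cM_{n-1}\vee\cF_{n-1})-I(\cF_n;\cM_n|\cF_{n-1}).
\]
Therefore $a_j(\cF)/j\to\sum_nb_n(\cF)$. Since $a_j\geq0$ and the entropies are bounded, all the informations $I(\cF_n;\cM_n|\cF_{n-1})$ are finite.

Divide $M_{(0,jN]}$ into $M^1$ and $M^2$ according to the owners. As $M^i$ is $\cA^i_{jN}$-measurable,
\[
a_j(\cA^1)+a_j(\cA^2)\leq H(M^2|M^1,\cB_{jN})+H(M^1|\cB_{jN})=a_j(\cB).
\]
It follows that
\begin{equation}\label{eq:Positive}
\sum_{n\in W\cap(0,N]}\big[b_n(\cB)-b_n(\cA^1)-b_n(\cA^2)\big]\geq0.
\end{equation}

We now evaluate the $n$-th summand, taking $o(n)=1$ by symmetry. The independence of $\xi_n$ gives $I(\cA^1_n;\cM_{n-1}|\cA^1_{n-1})=0$. Since $M_n$ is $\cA^1_n$-measurable, the chain rule then gives $b_n(\cA^1)=0$. The entropy terms of $b_n(\cB)-b_n(\cA^2)$ combine to $I(M_n;\cA^2_{n-1}|\cB_{n-1}\vee\cM_{n-1})$. Its information terms vanish if $n\notin B$. If $n\in B$, they contribute the finite number
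\[
c_n=I(V_n;\cM_n|\cA^2_{n-1})-I(V_n;\cM_n|\cB_{n-1}).
\]
Expanding $I(V_n;\cM_n\vee\cA^2_{n-1}|\cB_{n-1})$ in both orders shows that
\[
I(V_n;\cA^2_{n-1}|\cB_{n-1})+c_n=I(V_n;\cA^2_{n-1}|\cB_{n-1}\vee\cM_n).
\]
So $\Delta$ equals $T\delta$ plus the left-hand side of \eqref{eq:Positive}, as an identity in $[0,\infty]$. \qed
\end{proof}

\begin{lemma}\label{lemma:Lsc}
Let $X,Y$ take values in Polish spaces, let $\cF$ be generated by countably many real variables, and let $\zeta$ be independent of $(X,Y,\cF)$. For $r>0$, let $\cP_r\subseteq\cF\vee\sigma(\zeta)$ be $\sigma$-fields such that each generator of $\cF$ is a limit in probability, as $r\to0$, of $\cP_r$-measurable variables. If $(X_r,Y_r)\to(X,Y)$ in probability, then
\[
I(X;Y|\cF)\leq\liminf_{r\to0}I(X_r;Y_r|\cP_r).
\]
\end{lemma}
\begin{proof}
Let $\varphi$ be bounded and continuous, and put $\psi=\E[\varphi(X,Y)|\cF]$. By the independence of $\zeta$ and the tower property, $\E[\varphi(X,Y)|\cP_r]=\E[\psi|\cP_r]$. The variable $\psi$ can be approximated in $L^1$ by bounded continuous functions of finitely many generators. Each such function is an $L^1$ limit of $\cP_r$-measurable variables. Thus $\E[\psi|\cP_r]\to\psi$, and so $\E[\varphi(X_r,Y_r)|\cP_r]\to\psi$, in $L^1$.

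Apply this to a countable convergence-determining family of functions $\varphi$. Every sequence $r\to0$ then has a subsequence along which, almost surely, the conditional law of $(X_r,Y_r)$ given $\cP_r$ converges weakly to that of $(X,Y)$ given $\cF$. Lower semicontinuity and Fatou's lemma finish the proof. \qed
\end{proof}

\begin{lemma}\label{lemma:Gauss}
For every $\tau>0$ there is a finite non-decreasing function $\phi_\tau$, with $\phi_\tau(x)\to0$ as $x\to0$, such that
\[
I(\rho;\rho+\tau\zeta)\leq\phi_\tau\big(\E\log(1+|\rho|)\big)
\]
whenever $\zeta$ is standard normal and independent of the real variable $\rho$, and the expectation is finite.
\end{lemma}
\begin{proof}
Take $\theta\in(0,1]$ and $a>1$. Let $Y$ be $\rho/\theta$ rounded towards zero to an integer. Then $\log(1+|Y|)\leq\theta^{-1}\log(1+|\rho|)$. Comparing the law of $Y$ with the one proportional to $(1+|y|)^{-a}$ gives
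\[
H(Y)\leq\frac a\theta\,\E\log(1+|\rho|)+\log\sum_{y\in\Z}(1+|y|)^{-a}.
\]
Given $Y$, the variance of $\rho$ is at most $\theta^2$. The capacity bound for the Gaussian channel therefore yields $I(\rho;\rho+\tau\zeta)\leq H(Y)+\theta^2/(2\tau^2)$. Define $\phi_\tau$ as the infimum of the resulting bound over $a$ and $\theta$. It tends to zero at zero, because the logarithm of the sum vanishes as $a\to\infty$. \qed
\end{proof}

\subsection{Proof of Theorem \ref{thm:Ruelle}}
Fix a multiple $T\geq p$ of the period, and put $N=dT$. We will show that
\begin{equation}\label{eq:Goal}
T\delta\leq\E\log\omega(D_T)+\tfrac12dp\log2.
\end{equation}
Dividing by $T$ and letting $T\to\infty$ then proves the theorem. The construction has three further parameters, $\tau\in(0,1]$, $\kappa\in\N$ and $r>0$. We will let first $r\to0$, then $\kappa\to\infty$ and finally $\tau\to0$.

\paragraph{Step 1: The blurred process.}
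Being a limit of difference quotients, $G_n$ is a Borel function of $(V_{PA(n)},\xi_n)$. Define $M_n$ by rounding each of its entries towards zero to a multiple of $1/\kappa$, and clipping it to $[-\kappa,\kappa]$. Then $M_n$ is finitely valued, $|M_n|\leq L_n$, and $M_n\to G_n$ as $\kappa\to\infty$. Let $\Delta$ be given by \eqref{eq:Star} for this choice.

For $j\in\Z$, we call $W\cap(jN,(j+1)N]$ block $j$, and $\partial_j=W\cap(jN-dp,jN]$ its boundary. The parents of a node of block $j$ lie in block $j$ or in $\partial_j$. Take standard normal variables $\zeta_n$ for $n\in W$, and $\zeta'_u$ for $u\in\bigcup_j\partial_j$, independent of each other and of the process. For $n$ in block $j$, define recursively
\[
E_n=M_n\cdot E^{(n)}+\tau\zeta_n,\qquad
E^{(n)}_u=\begin{cases}\zeta'_u&\text{if }u\in\partial_j,\\ E_u&\text{otherwise,}\end{cases}\qquad u\in PA(n).
\]
The blurred variables and the corrections are
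\[
\tilde V_n=V_n+rE_n,\qquad U_j=(E_u-\zeta'_u)_{u\in\partial_j}.
\]
The law of this whole construction is invariant under a shift by one block. Note that $V_{PA(n)}+rE^{(n)}$ is a function of $\tilde V_{PA(n)}$ and $U_j$. Within block $0$, an induction gives
\begin{equation}\label{eq:Dominate}
|E^{(n)}|\leq\bar E:=\Big(\sum_{u\in\partial_0}|\zeta'_u|+\sum_{u}|\zeta_u|\Big)\prod_u(1+L_u),
\end{equation}
where the unmarked sum and product run over block $0$. The variable $\bar E$ does not depend on $\tau,\kappa,r$, and $\E\log(1+\bar E)<\infty$.

\paragraph{Step 2: The balance of information.}
We keep a record $R^i$ for each side and a public $\sigma$-field $\cP$, and we follow $\Phi=I(R^1;R^2|\cP)$ through two kinds of operations. Their effect is given by the chain rule.
\begin{itemize}
\item Side $i$ \emph{receives} a variable $Y$, which is appended to $R^i$. Then $\Phi$ increases by the \emph{cost} $I(Y;R^{3-i}|R^i,\cP)$.
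\item Side $i$ \emph{announces} a variable $Y$ of its record, which is added to $\cP$. Then $\Phi$ decreases by the \emph{loss} $I(Y;R^{3-i}|\cP)$.
\end{itemize}
Initially, $R^i$ consists of the $\tilde V_u$ with $u\in W_i\setminus B$ in block $-1$. The initial $\cP$ is generated by all $M_u$ with $u\leq0$, all $\tilde V_u$ with $u\in B$ and $u\leq0$, and all $U_j$ with $j<0$.

The blocks $j=0,1,\ldots$ are processed in turn. First, side 1 receives and announces $U_j$. Then, for each node $n$ of the block in increasing order, its owner receives $\xi_n$, receives and announces $M_n$, receives $\tilde V_n$, and announces $\tilde V_n$ if $n\in B$.

The initial value of $\Phi$ is finite. To see this, condition on the whole original process, on all $\zeta'_u$, and on the $\zeta_u$ with $u\leq-N$. The vector of the $\tilde V_u$ in block $-1$ is then Gaussian. Its covariance matrix is invertible and depends only on the $M_u$ of that block, so it has finitely many possible values. Condition further on the entries of this vector outside $R^1$, and call the resulting $\sigma$-field $\cF$. Both $R^2$ and $\cP$ are $\cF$-measurable, and the conditional density of $R^1$ given $\cF$ is bounded by a constant $c$. With $q$ a product of Cauchy densities, (R3) gives
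\[
\Phi\leq I(R^1;\cF)\leq\log c-\E\log q(R^1)<\infty .
\]

\paragraph{Step 3: The costs.}
We bound each cost by a finite number which is the same in every block.

Receiving $\xi_n$ costs nothing, since it is independent of everything recorded or announced before.

Receiving $M_n$ costs at most
\[
\alpha_n=H\big(M_n\,\big|\,V_{PA(n)}+rE^{(n)},\xi_n\big),
\]
because the conditioning variables are functions of the owner's record and $\cP$. We have $\alpha_n\to0$ as $r\to0$. Indeed, the indicator of each value of $M_n$ can be approximated in $L^1$ by a bounded continuous function of $(V_{PA(n)},\xi_n)$. Evaluating these functions at the blurred argument and choosing the largest gives a guess of $M_n$ whose error probability is arbitrarily small for small $r$. Fano's inequality applies.

Next, consider $U_j$. Let $\mathbf M$ collect the $M_u$ of block $j-1$. Given $\mathbf M$, the vector $E_{\partial_j}$ is centered Gaussian with some covariance $\Sigma$. The variable $\mathbf M$ is already public, and $\zeta'_{\partial_j}$ is independent of $E_{\partial_j}$, the records and $\cP$ jointly. So receiving $U_j$ costs at most
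\[
\beta=I(U_j;E_{\partial_j}|\mathbf M)=\tfrac12\,\E\log\det(\mathrm{Id}+\Sigma).
\]
This does not depend on $r$. To find its limit, take $j=1$. The entries of $\Sigma$ are polynomials in $\tau$ and $\mathbf M$, so they are bounded by a polynomial in the $L_u$. As $\kappa\to\infty$ and then $\tau\to0$, the matrix $\Sigma$ converges to $DD^\top$, where $D$ is the submatrix of $D_T$ with rows $\partial_1$ and columns $\partial_0$. Here we use that $W$ is ancestral. Passing to a submatrix does not increase singular values, and $1+s^2\leq2\max(1,s)^2$. Hence dominated convergence gives
\begin{equation}\label{eq:Beta}
\lim_{\tau\to0}\lim_{\kappa\to\infty}\beta\leq\E\log\omega(D_T)+\tfrac12dp\log2.
\end{equation}

It remains to consider $\tilde V_n$. Let $g_n$ be $f_n(V_{PA(n)}+rE^{(n)},\xi_n)$ clipped to $[-1/r,1/r]$. This is a function of the owner's record and $\cP$, and
\[
\tilde V_n=g_n+r(\rho_n+\tau\zeta_n),\qquad\text{where}\quad\rho_n=M_n\cdot E^{(n)}-\frac{g_n-V_n}{r}.
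\]
The variable $\zeta_n$ is independent of $\rho_n$, the current records and $\cP$ jointly. So receiving $\tilde V_n$ costs at most $\gamma_n=I(\rho_n;\rho_n+\tau\zeta_n)$.

To bound $\rho_n$, take $n$ in block $0$ and put $\Theta=\max(L_n\bar E,|V_n|)$. If $\Theta\leq1/r$, then (R2) applies and clipping cannot increase the distance to $V_n$, so $|g_n-V_n|/r\leq\Theta$. If $\Theta>1/r$, then $|g_n-V_n|/r\leq(1/r+|V_n|)/r\leq2\Theta^2$. In both cases
\[
|\rho_n|\leq2\Theta+2\Theta^2 .
\]
This bound does not depend on $\tau,\kappa,r$, and it has a finite logarithmic moment by (R2), (R3) and \eqref{eq:Dominate}. By (R1), $\rho_n\to(M_n-G_n)\cdot E^{(n)}$ almost surely as $r\to0$. This limit is at most $|M_n-G_n|\bar E$ in absolute value, which tends to zero as $\kappa\to\infty$. Dominated convergence and Lemma \ref{lemma:Gauss} now give, for each fixed $\tau$,
\begin{equation}\label{eq:Gamma}
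\lim_{\kappa\to\infty}\limsup_{r\to0}\gamma_n=0.
\end{equation}

\paragraph{Step 4: The losses.}
Fix $\ell\geq1$. When a node $n>\ell$ is processed, the record of side $\bar o(n)$ contains the window
\[
\big((\tilde V_u,\xi_u)\colon u\in W,\ o(u)=\bar o(n),\ n-\ell\leq u<n\big).
\]
Replacing that record by this window can only decrease the loss from announcing $M_n$ or $\tilde V_n$. Let $\Delta_{\ell,r}$ be the sum of these reduced losses over a block. It is the same for every block, since $\cP$ contains the entire public past.

The quantity $\Phi$ starts finite and never becomes negative. So the total loss over the first $j$ blocks is at most the initial value of $\Phi$ plus the total cost. Dividing by $j$ and letting $j\to\infty$, we obtain
\begin{equation}\label{eq:Balance}
\Delta_{\ell,r}\leq\beta+\sum_{n\in W\cap(0,N]}(\alpha_n+\gamma_n).
\end{equation}

We apply Lemma \ref{lemma:Lsc} to each term of $\Delta_{\ell,r}$, with $\zeta$ the collection of all the auxiliary normal variables. Take $\cF=\cB_{n-1}\vee\cM_{n-1}$ for the announcement of $M_n$, and $\cF=\cB_{n-1}\vee\cM_n$ for that of $\tilde V_n$. Every $E_u$ is measurable with respect to $\cM_u\vee\sigma(\zeta)$. Hence the current $\cP$ is contained in $\cF\vee\sigma(\zeta)$. This is the point at which the rounded gradients have to be public. Among the generators of $\cF$, the $M_u$ are $\cP$-measurable, and each public $V_u$ is the limit of $\tilde V_u$. So the lemma applies.

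It shows that $\liminf_{r\to0}\Delta_{\ell,r}$ is at least the sum \eqref{eq:Star} with each $\cA_{n-1}^{\bar o(n)}$ replaced by the corresponding unblurred window. As $\ell\to\infty$, these windows together with $\cB_{n-1}$ generate $\cA_{n-1}^{\bar o(n)}$, so the sums increase to $\Delta$. By Lemma \ref{lemma:Publish} and \eqref{eq:Balance},
\[
T\delta\leq\Delta\leq\beta+\sum_{n\in W\cap(0,N]}\limsup_{r\to0}\gamma_n .
\]
The left-hand side depends on neither $\kappa$ nor $\tau$. Letting $\kappa\to\infty$ and then $\tau\to0$, and using \eqref{eq:Beta} and \eqref{eq:Gamma}, we obtain \eqref{eq:Goal}. \qed

\subsection{Proof of Theorem \ref{thm:Granger}}
Take $t=1$. Let $K'$ consist of $K$ and its instantaneous ancestors. Renumber the components so that those of $K'$ come first, preserving the topological order. This changes neither regularity nor $\Lambda^+$. Let $B=O\times\Z$, and let $C$ be the node set $S^J_{\leq0}$. By the chain rule,
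\begin{equation}\label{eq:Chain}
I(S_1^K;S^J_{\leq0}|S^O_{\leq0})\leq\sum_n I(V_n;V_C|\cB_{n-1}),
\end{equation}
where $n$ runs over the nodes of $K'\cap O$ at time $1$.

Put $W=AN((O\cup J)\times\Z)$. Let $H$ be the set of nodes joined to $J\times\Z$ by a path of $\cG_W^m$ avoiding $B$. The split cut out by $H$ has period $1$, and $C\subseteq H$. The terms of \eqref{eq:Chain} with $o(n)=2$ therefore add up to at most the leak rate, which is at most $\Lambda^+$ by Theorem \ref{thm:Ruelle}. We show that every other term vanishes.

Let $o(n)=1$, so that $n$ has a parent $w\in H$. Put $B'=B\cap(-\infty,n)$ and $W'=AN(\{n\}\cup B'\cup C)$. Let $\Gamma$ be $\cG^m_{W'}$ with all nodes of $B$ deleted, and let $H'$ be the connected component of $w$ in $\Gamma$.

The set $H'$ does not meet $C$. Otherwise, a path from $C$ to $w$ in $\Gamma$ could be continued to $n$, and from there along instantaneous edges to $S_1^K$. This path would avoid $S^O_{\leq0}$ and would lie in the moralized graph of $AN(S_1^K\cup S^O_{\leq0}\cup C)$, a set which contains $W'$. This contradicts Proposition \ref{prop:Moral}.

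The set $H'$ is finite. To see this, note that every backward time shift maps $W'$ into itself and preserves $B$, so it maps $\Gamma$ into itself. If $H'$ were infinite, it would contain two nodes $(i,s)$ and $(i,s-k)$ with $k\geq1$. The backward shift of $H'$ by $k$ is connected and meets $H'$, so it would lie in $H'$. Hence all backward shifts of $w$ by multiples of $k$ would lie in $H'$. Now take a path from $w$ to $J\times\Z$ in $\cG_W^m$ which avoids $B$. Its edges come from finitely many families of ancestors of $(O\cup J)\times\Z$. After a backward shift by a large multiple of $k$, it becomes a path of $\Gamma$ from $H'$ to $C$, which we have just excluded.

The node $n$ has no children in $W'$, and its parents outside $B$ all lie in $H'$. So $H'\cup\{n\}$ is a connected component of $\cG^m_{W'}$ after deleting $B'$. Consider the split of $W'$ cut out by this finite set. Before the first node of $H'$, side 1 owns no node, so the independence in Proposition \ref{prop:Forward} holds trivially. That proposition gives $V_n\indep V_C|V_{B'}$, as required. \qed

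\subsection{Proof of Theorem \ref{thm:GMP}}
\paragraph{Periodic splits.}
We first show that a split with period $k$ satisfies $\cA^1_n\indep\cA^2_n|\cB_n$ for every $n$. Let $\mathbb P_n$ be the law of $(V_u,\xi_u)_{u\in W,\,u\leq n}$. Let $\mathbb Q_n$ be the law on the same space which agrees with $\mathbb P_n$ on $\cA^1_n$ and on $\cA^2_n$, and under which these are conditionally independent given $\cB_n$. This is the relatively independent joining \cite{glasner}. It exists and is unique, by disintegration over the public variables.

Let $n\in W$, say with $o(n)=1$. Extend $\mathbb Q_{n-1}$ to a law $\mathbb Q'$ by drawing an independent $\xi_n$ and computing $V_n$ from its equation. We claim that $\mathbb Q'=\mathbb Q_n$. By construction, $\mathbb Q'$ agrees with $\mathbb P_n$ on $\cA^1_n$. The proof of Proposition \ref{prop:Forward} applies to $\mathbb Q'$ and gives the conditional independence at $n$. It remains to compare the laws on $\cA^2_n$, which needs an argument only if $n\in B$. In that case $V_n\indep\cA^2_{n-1}|\cB_{n-1}$ holds under $\mathbb Q'$ by \eqref{eq:Forward}. It holds under $\mathbb P_n$ because $\delta=0$ by Theorem \ref{thm:Ruelle}. The two laws agree on $\cB_n$ and on $\cA^2_{n-1}$, so they agree on $\cA^2_n$. This proves the claim.

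Thus the laws $\mathbb Q_n$ evolve by the structural equations of the nodes of $W$. By periodicity, the part in $W$ of the state at time $jk$ has the same law $\nu$ under $\mathbb Q_{djk}$ for all $j\in\Z$. Start the full model at time $0$ with law $\nu$ on these coordinates and with zeros on the others. Since $W$ is ancestral, the part in $W$ of the state has law $\nu$ at every time $jk\geq0$. By forgetfulness and dominated convergence, this law converges weakly to the corresponding marginal of the stationary law. Hence $\nu$ equals that marginal.

It follows that, whenever $djk<n$, the variables with indices in $(djk,n]$ have the same law under $\mathbb Q_n$ and $\mathbb P_n$. Letting $j\to-\infty$ gives $\mathbb Q_n=\mathbb P_n$, which is the desired independence.

\paragraph{The general case.}
By a monotone class argument we may assume that $A$ and $C$ are finite. Take a split with public set $B$, $A\subseteq W_1$ and $C\subseteq W_2$. Label each node by the sides containing it and by its owner, if it has one. Let $k$ and $t_0$ witness that $B$ is periodic in the remote past.

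There are finitely many labellings of $p$ consecutive time slices. So we can choose times $t_1<t_2\leq t_0$, earlier than all nodes of $A\cup C$, such that $t_2-t_1\geq p$ is a multiple of $k$ and the $p$ slices ending at $t_1$ are labelled like the $p$ slices ending at $t_2$. Repeat the labels of the times $(t_1,t_2]$ periodically. The new labelling agrees with the old one on $(t_1-p,t_2]$. This interval contains the families of all nodes with times in $(t_1,t_2]$, so the new labelling is a periodic split.

Now use the periodic labels up to time $t_2$ and the original ones afterwards. This is again a split. Its public set is still $B$, and its sides still contain $A$ and $C$. It satisfies the conditional independence at $n=dt_2$ by the first part, and at $n=\infty$ by Proposition \ref{prop:Forward}. Hence $V_A\indep V_C|V_B$. \qed

\subsection{Proofs of Corollaries \ref{coro:Contractive} and \ref{coro:GARCH}}
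We use the following elementary fact: If $Y\geq0$ has a finite moment of some positive order and $\E\log Y<0$, then $\E Y^\theta<1$ for all small $\theta>0$.

For Corollary \ref{coro:Contractive}, write $\ell_n$ for the Lipschitz constant at node $n$. Generating the nodes $1,\ldots,dT$ in turn gives
\[
\mathrm{Lip}(F_T)\leq\prod_n(1+\ell_n),\qquad |F_T(0)|\leq\sum_n|f_n(0,\xi_n)|\prod_{u>n}(1+\ell_u).
\]
Each product has independent factors. So for some $\theta\in(0,1]$ we have $\E|F_T(0)|^\theta<\infty$ and $\E\,\mathrm{Lip}(F_T)^\theta<1$. Run the equations from the state $0$ at time $-j$. At any fixed time, the runs for $j$ and $j+1$ differ by a variable whose $\theta$-th moment decays geometrically in $j$. The runs therefore converge to a stationary solution, which is a function of the current and past innovations and has a finite $\theta$-th moment. It is regular with $L_n=1+\ell_n$. Finally, $\mathrm{Lip}(F_t)\to0$ almost surely. This gives forgetfulness, and it gives $\Lambda^+=0$ because $\|D_t\|\leq\mathrm{Lip}(F_t)$.

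For Corollary \ref{coro:GARCH}, the condition $\gamma<0$ means that $\E\log\|C_T\cdots C_1\|<0$ for some $T$. As above, $\|C_t\cdots C_1\|\to0$ exponentially fast almost surely, and the stationary solution $z_t=\sum_{j\geq0}C_t\cdots C_{t-j+1}b_{t-j}$ has a finite moment of some positive order. This gives (R3). Since $h_t^i\geq w_i>0$, condition (R1) holds. Condition (R2) holds with $L_n=c(1+|\varepsilon_t^i|)$ at the node $X_t^i$ and with $L_n=c(1+|V_{PA(n)}|)$ at a volatility node, for a suitable constant $c$.

Let $(e^X,e^h)$ solve the linearized recursion. For $t\geq1$ we have, componentwise, $e^X_t=\varepsilon_te^h_t/(2\sqrt{h_t})$, and so $2X_te_t^X=\varepsilon_t^2e_t^h$. Hence the vector which stacks $2X_se^X_s$ and $e_s^h$ for $t-p<s\leq t$ is multiplied by $C_t$ at each step, and $e^h_t$ decays exponentially. So does $e_t^X$, because $t^{-1}\log(1+|\varepsilon_t|)\to0$ almost surely. Thus $D_t\to0$ and $\Lambda^+=0$.

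Lastly, two runs with the same innovations satisfy $z_t-z_t'=C_t\cdots C_1(z_0-z_0')\to0$. The square root is Lipschitz on $[w_i,\infty)$, so the difference of their states tends to zero in probability. This is forgetfulness. \qed

\subsection{Proof of Theorem \ref{thm:Counter}}
The six components will take values in uncountable standard Borel spaces. We identify each of these with $\R$ through a Borel isomorphism.

\paragraph{A cyclic system.}
Let $u,v$ be uniform on $[-1,1]$ and $a,c$ be fair signs, all independent. The equations
\begin{equation}\label{eq:Cyclic}
x=u+\tfrac12ay,\qquad y=v-\tfrac12cx
\end{equation}
always have a unique solution. Call a pair $(x,y)$ good if $|x|,|y|\leq\frac12$. By a change of variables, the joint density of $(x,y,a,c)$ at a good pair is $\frac1{16}(1+ac/4)$. So the solution is good with probability $\frac14$. Given any good solution, $a$ and $c$ are fair signs with correlation $\frac14$.

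Let $\mathbb X=([-1,1]\times\{\pm1\})^{\N}$. For $X=(u_k,a_k)_k$ and $Y=(v_k,c_k)_k$ in $\mathbb X$, let $\Psi(X,Y)\in(\R^2)^{\N}$ solve \eqref{eq:Cyclic} in each coordinate $k$. For $z\in(\R^2)^{\N}$ with infinitely many good coordinates, let $\iota_z\colon\N^2\to\N$ enumerate them without repetition, using a fixed ordering of $\N^2$. For other $z$, let $\iota_z$ be a fixed injection. Fix also a Borel isomorphism $\chi=(\chi_j)_j\colon\mathbb X\to\{\pm1\}^{\N}$.

\paragraph{The process.}
At time $t$, write $\iota=\iota_{Z_{t-1}}$ and generate the components in the following order.
\begin{enumerate}
\item $X_t=(u_{t,k},a_{t,k})_k$ and $Y_t=(v_{t,k},c_{t,k})_k$ are equal to their innovations. All their coordinates are independent and distributed as above.
\item $Q_t\in\{\pm1\}^{\N^2}$ is given by $Q_t(j,l)=\chi_j(X_t)\,a_{t-1,\iota(j,l)}$.
\item $N_t=\Psi(\chi^{-1}(s),Y_t)$, where $s_j=1$ if
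\[
\limsup_{m\to\infty}\frac1m\sum_{l=1}^mQ_t(j,l)\,c_{t-1,\iota(j,l)}>0,
\]
and $s_j=-1$ otherwise.
\item $R_t$ is an extra symbol $*$ if, in every coordinate, $N_t$ satisfies the first equation of \eqref{eq:Cyclic} with the values given by $X_t$. Otherwise $R_t=X_t$.
\item $Z_t=N_t$ if $R_t=*$, and $Z_t=\Psi(R_t,Y_t)$ otherwise.
\end{enumerate}
The proposal $N_t$ always satisfies the second equation of \eqref{eq:Cyclic} with the values given by $Y_t$. Therefore $Z_t=\Psi(X_t,Y_t)$, whatever the previous state and the innovations are. The only lagged variables used at time $t$ are $X_{t-1}$, $Y_{t-1}$ and $Z_{t-1}$. This proves (i) and defines the stationary solution.

Take $O=\{Q,N,R,Z\}$, $K=\{Q\}$ and $J=\{Y\}$. No family contains both a node of $X$ and a node of $Y$, and the parents of $Q_1$ are $X_1,X_0,Z_0$. By Proposition \ref{prop:Moral}, $Q_1$ and $Y_{\leq0}$ are $d$-separated by $S^O_{\leq0}$.

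\paragraph{The transfer entropy.}
In the stationary solution, put $\hat a_t(j,l)=a_{t,\iota_{Z_t}(j,l)}$, and define $\hat c_t$ in the same way. Given the whole trajectory of $Z$, the pairs $(\hat a_t(j,l),\hat c_t(j,l))$ are independent over $(t,j,l)$. Each is a pair of fair signs with correlation $\frac14$. By the law of large numbers, the average in step 3 converges to $\chi_j(X_t)/4$. Thus $N_t=Z_t$ and $R_t=*$ almost surely, and $S^O_{\leq0}$ carries the same information as $(Q_t,Z_t)_{t\leq0}$.

Let $t\leq0$. The array $\hat a_{t-1}$ is uniform on $\{\pm1\}^{\N^2}$, and it is independent of the collection formed by the whole trajectory of $Z$ and by $(X_s,Y_s)_{s\geq t}$. The same is then true of $Q_t$. This collection determines $X_0,Y_0$ and $Q_{t+1},\ldots,Q_0$. By induction, $(Q_t)_{t\leq0}$ is independent of $(Z,X_0,Y_0)$. So, given $S^O_{\leq0}$, the pairs $(\hat a_0(j,l),\hat c_0(j,l))$ are still independent pairs of fair signs with correlation $\frac14$.

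For every $j$, the variable $Q_1$ determines $Q_1(j,1)Q_1(j,2)=\hat a_0(j,1)\hat a_0(j,2)$, while $(Y_0,Z_0)$ determines $\hat c_0(j,1)\hat c_0(j,2)$. Given $S^O_{\leq0}$, these products form infinitely many independent pairs of fair signs, each with correlation $\frac1{16}$. Therefore $I(Q_1;Y_{\leq0}|S^O_{\leq0})=\infty$, which proves (ii). \qed

\end{document}
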